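\documentclass{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{The Smallest Maximax Minimax Quotient\\ of Highly Redundant Actuator Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Maximax Minimax Quotient of Bouvier and Ornik measures how much a driftless linear system is slowed when some actuators stop obeying the controller. We ask how small it can be made by choosing the actuators well. For $m$ actuators in $\RR^n$, any $p$ of which may be lost, we prove a lower bound valid for all designs. We then construct designs showing that the optimum is $1+(2+o(1))\,c_p\sqrt n/m$ when $m/n\to\infty$, $\log m=o(\sqrt n)$ and $p\log m=o(n)$. The constant $c_p$ solves an extremal problem for sums of $p$ independent random variables. We evaluate it for $p=2$ and for all odd $p$; its first values are $1$, $\sqrt3$ and $2$. In this range, Gaussian designs are suboptimal for every fixed $p$, and equiangular tight frames are suboptimal for every fixed even $p$.
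\end{abstract}

\noindent\textbf{AMS Classification:} 49K35; 90C47; 41A46; 60E15

\section{Introduction}

When a driftless linear system loses authority over some of its actuators, its optimal travel times grow. The worst ratio between the new and the old times is the reciprocal of the quantitative resilience of Bouvier, Xu and Ornik \cite{BXO}. Bouvier and Ornik \cite{BO} wrote this ratio as the maximum over directions of their Maximax Minimax Quotient. They showed that for one lost actuator the maximum is reached along the axis of that actuator. Their formula is exact, so what can still be improved is the value it returns. We study the limit of such improvements: with $m$ actuators in $\RR^n$, any $p$ of which may be lost, how close to $1$ can the quotient be?

The question amounts to minimizing a quantity $\sigma_p$, known in sparse recovery as the null space constant. Its infimum is a Gelfand number considered by Linial and Novik \cite{LN}. Following Schneider \cite{Sch}, they studied the largest $p$ for which $\sigma_p<1/2$ is possible, and they found it up to a constant factor. In our setting this is the condition for the quotient to be finite. The optimal value is well understood for $p=1$. Melkman \cite{Mel} proved that
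\begin{equation}\label{eq:melkman}
\sigma_1\ge\Big(1+\sqrt{(m-1)(m-n)/n}\Big)^{-1},
\end{equation}
with equality for equiangular tight frames, and Bukh and Cox \cite{BC} sharpened this bound for fixed $n$ and large $m$. For $p\ge2$, standard estimates for Gaussian matrices give $\sigma_p\le(1+o(1))\sqrt{\pi p/2}\,\sqrt n/m$ in the range studied here. We know of no earlier sharp constant for a fixed $p\ge 2$.

We show that the optimal $\sigma_p$ is asymptotic to $c_p\sqrt n/m$ whenever $m/n\to\infty$, $\log m=o(\sqrt n)$ and $p\log m=o(n)$. Here
\begin{equation}\label{eq:cp}
c_p:=\frac{p}{M_p},\qquad M_p:=\sup\ \E|\xi_1+\dots+\xi_p|,
\end{equation}
and the supremum is over independent, identically distributed, symmetric random variables of variance one. The case $p=1$ is essentially known, and our contribution concerns $p\ge2$. For odd $p$ the supremum is attained by random signs, and for $p=2$ by the uniform law. For even $p\ge4$ we obtain bounds on $c_p$ but no closed form.

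The lower bound extends an averaging argument that is classical for $p=1$. The main work is a randomized construction in which the scaled inner products between actuators follow a prescribed symmetric law, and in which \emph{every} group of $p$ actuators can be compensated at nearly optimal cost. The use of supports meeting in a single coordinate comes from Steiner equiangular tight frames \cite{GS,FMT}. We nest three such structures, in the manner of concatenated codes.

Section~\ref{sec:prelim} reduces the quotient to $\sigma_p$ and proves the lower bound. Section~\ref{sec:main} contains the main theorem, and Section~\ref{sec:lemmas} the construction behind it. Section~\ref{sec:constant} evaluates $c_p$. Section~\ref{sec:example} compares the optimum with the usual designs.

\emph{Notation:} We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell_1$ norm and $\mathbb S$ for the unit sphere. A convex set $X$ has interior $X^\circ$ and support function $h_X$. We set $\sgn 0=0$. The field with $q$ elements is $\FF_q$. The symbol $C_p$ denotes a constant depending only on $p$, which may change from line to line.

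\section{Preliminaries}\label{sec:prelim}

For polytopes $X,Y\subset\RR^n$ with $-X\subset Y^\circ$ and for $d\in\mathbb S$, the quotient of \cite{BO} is
\[
r_{X,Y}(d):=\frac{\max_{x\in X}\ \max\{s\ge0: sd\in x+Y\}}{\min_{x\in X}\ \max\{s\ge0: sd\in x+Y\}} .
\]

\begin{definition}
A \emph{design} is a family of $m$ segments $I_i=o_i+[-b_i,b_i]$ in $\RR^n$. It is \emph{centered} if all $o_i$ vanish. For $S\subset\{1,\dots,m\}$, let $X_S:=\sum_{i\in S}I_i$ and $Y_S:=\sum_{i\notin S}I_i$. If $-X_S\subset Y_S^\circ$ for all $S$ of size $p$, we set
\[
\mathcal R_p:=\max_{|S|=p}\ \max_{d\in\mathbb S}\ r_{X_S,Y_S}(d).
\]
Otherwise $\mathcal R_p:=\infty$. The infimum of $\mathcal R_p$ over all designs is $\mathcal R^*(n,m,p)$.
\end{definition}

The segment $I_i$ is the set of velocities produced by actuator $i$, whose input bounds need not be symmetric. When $B:=[b_1\ \cdots\ b_m]$ has rank $n$, we define
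\[
\sigma_p(B):=\max_{u\ne0}\ \max_{|S|=p}\ \frac{\sum_{i\in S}|\langle b_i,u\rangle|}{\sum_{i=1}^m|\langle b_i,u\rangle|},
\qquad \sigma^*(n,m,p):=\inf_B\sigma_p(B).
\]

\begin{proposition}\label{prop:formula}
If $\mathcal R_p<\infty$, then $B$ has rank $n$, $\sigma_p(B)<1/2$ and $\mathcal R_p\ge 1/(1-2\sigma_p(B))$. Equality holds for every centered design of rank $n$ with $\sigma_p(B)<1/2$. Consequently $\mathcal R^*=1/(1-2\sigma^*)$ whenever $\sigma^*<1/2$.
\end{proposition}

\begin{proof}
Fix $S$, write $X=X_S$, $Y=Y_S$, $Z=X+Y$, and let
\[
k(u):=h_Y(u)-h_X(-u)=h_Z(u)-2\sum_{i\in S}|\langle b_i,u\rangle|.
\]
The inclusion $-X\subset Y^\circ$ holds exactly when $k(u)>0$ for all $u\ne0$, and it forces $B$ to have rank $n$. The numerator of $r_{X,Y}$ is the radial function of $Z$. The denominator is the radial function of
\[
D:=\bigcap_{x\in X}(x+Y)=\{z:\langle z,u\rangle\le k(u)\text{ for all }u\}.
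\]
Thus $\max_d r_{X,Y}(d)$ is the least $s$ such that $Z\subset sD$, which is $\max_{u\neq0} h_Z(u)/k(u)$.

Finally, $h_Z(u)=\sum_i|\langle b_i,u\rangle|+\langle\sum_i o_i,u\rangle$. The last term vanishes for a centered design, and in general it is nonpositive for one of $u$ and $-u$. All the claims follow.
\end{proof}

The next bound has no restriction on the parameters.

\begin{theorem}\label{thm:lower}
For every $B\in\RR^{n\times m}$ of rank $n$ and every $1\le p\le m$,
\[
\sigma_p(B)\ \ge\ \frac{\sqrt n}{M_p}\Big(1-\big(1-\tfrac1m\big)^p\Big)\ \ge\ \Big(1-\frac{p-1}{2m}\Big)\,c_p\,\frac{\sqrt n}{m}.
\]
\end{theorem}

\begin{proof}
Let $P$ be the orthogonal projection of $\RR^m$ onto the row space of $B$. Draw independent uniform indices $i_1,\dots,i_p$ and independent uniform signs $\epsilon_1,\dots,\epsilon_p$. Let $v':=\sum_k\epsilon_ke_{i_k}$, and let $v$ be the same sum restricted to the first occurrence of each index.

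The vector $v$ has at most $p$ nonzero entries, all equal to $\pm1$, and $Pv$ lies in the row space. Hence
\[
\langle v,Pv\rangle\le\sigma_p(B)\,\|Pv\|_1 .
\]
Since $\operatorname{tr}P=n$, the left side has expectation $n\big(1-(1-1/m)^p\big)$.

Averaging $v'$ over the signs of the repeated indices gives $v$, so $\E\|Pv\|_1\le\E\|Pv'\|_1$. For each $j$, the variables $\epsilon_kP_{ji_k}$ are independent, identically distributed and symmetric. Their variance is $\frac1m\sum_iP_{ji}^2=P_{jj}/m$. Therefore
\begin{equation}\label{eq:average}
\E\|Pv'\|_1=\sum_{j=1}^m\E\Big|\sum_{k=1}^p\epsilon_kP_{ji_k}\Big|\le M_p\sum_{j=1}^m\sqrt{P_{jj}/m}\le M_p\sqrt n .
\end{equation}
This proves the first inequality. The second follows from $1-(1-1/m)^p\ge p/m-\binom p2/m^2$.
\end{proof}

\section{The Smallest Quotient Theorem}\label{sec:main}

\begin{theorem}[Smallest Quotient Theorem]\label{thm:main}
Let $n\to\infty$, and let $m=m(n)$ and $p=p(n)\ge1$ satisfy
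\begin{equation}\label{eq:range}
m/n\to\infty,\qquad \log m=o(\sqrt n),\qquad p\log m=o(n).
\end{equation}
Then
\[
\sigma^*(n,m,p)=(1+o(1))\,c_p\frac{\sqrt n}{m}
\qquad\text{and}\qquad
\mathcal R^*(n,m,p)=1+(2+o(1))\,c_p\frac{\sqrt n}{m}.
\]
\end{theorem}

\begin{proof}
Since $p/m\to0$, Theorem~\ref{thm:lower} gives the lower bound on $\sigma^*$. For the upper bound we may pass to subsequences, and so assume that $p$ is constant or that $p\to\infty$.

Suppose that $p$ is constant. Lemmas~\ref{lem:linear} and~\ref{lem:primes} provide a nearly extremal law for \eqref{eq:cp}, from which we build a sparse random actuator. Lemmas~\ref{lem:pattern} and~\ref{lem:compensate} show that $p$ such actuators can be compensated at the optimal rate, up to a small Euclidean error. Lemma~\ref{lem:dense} shows that a small dense perturbation of the actuators costs little. Lemma~\ref{lem:design} uses this perturbation to absorb the error, and concludes that $\sigma^*\le(c_p+o(1))\sqrt n/m$.

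Suppose that $p\to\infty$. Lemma~\ref{lem:gauss} gives $\sigma^*\le(1+o(1))\sqrt{\pi p/2}\,\sqrt n/m$, and $c_p\sim\sqrt{\pi p/2}$ by Theorem~\ref{thm:constants}.

In both cases $\sigma^*=O(\sqrt{pn}/m)\to0$, so the formula for $\mathcal R^*$ follows from Proposition~\ref{prop:formula}.
\end{proof}

\section{Supporting Lemmata}\label{sec:lemmas}

We use two published inequalities. The first follows from Talagrand's convex distance inequality \cite[Theorem 4.1.1]{Tal}. If $V_1,\dots,V_k$ are independent random vectors of norm at most one, and $F$ is a convex function of $(V_1,\dots,V_k)$ that is $\Lambda$-Lipschitz for the Euclidean norm, then
\begin{equation}\label{eq:talagrand}
\PP\big(F\ge\operatorname{median}(F)+\tau\big)\le2\exp\big(-\tau^2/(16\Lambda^2)\big).
\end{equation}
The second follows from symmetrization and contraction \cite[Lemma 6.3 and Theorem 4.12]{LT}. If $a_1,\dots,a_m$ are independent copies of a random vector $a$, then
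\begin{equation}\label{eq:sampling}
\E\sup_{\|u\|\le1}\Big|\frac1m\sum_{j=1}^m|\langle a_j,u\rangle|-\E|\langle a,u\rangle|\Big|\le4\sqrt{\E\|a\|^2/m}.
\end{equation}

Until Lemma~\ref{lem:gauss}, the integer $p$ is fixed and $\lambda:=1/c_p=M_p/p$. Note that $\lambda\le1$. Given a random variable $\xi$, we write $\xi_1,\xi_2,\dots$ for independent copies and $\Sigma_p:=\xi_1+\dots+\xi_p$.

\begin{lemma}\label{lem:linear}
Let $\xi$ be symmetric with variance one, and suppose that $\E|\Sigma_p|\ge M_p-\eta$. Let $f(s):=\E\sgn(s+\xi_2+\dots+\xi_p)$. Then $\E\big(f(\xi)-\lambda\xi\big)^2\le2\eta$.
\end{lemma}

\begin{proof}
The function $f$ is odd, so $f(\xi)$ is symmetric. By the definition of $M_p$,
\[
p\,\E f(\xi)^2=\E\Big[\sgn(\Sigma_p)\sum_{i=1}^pf(\xi_i)\Big]\le M_p\big(\E f(\xi)^2\big)^{1/2}.
\]
Hence $\E f(\xi)^2\le\lambda^2$. Also $\E[\xi f(\xi)]=\E|\Sigma_p|/p\ge\lambda-\eta/p$. Expanding the square gives the bound $2\lambda\eta/p\le2\eta$.
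\end{proof}

\begin{lemma}\label{lem:primes}
For all $\eta>0$ and $q_0\geq 2$ there are a prime $K\ge q_0$ and primes $q_x\ge q_0$, indexed by $x\in\FF_K$, with the following property. Let $\bar q:=(\frac1K\sum_xq_x^2)^{1/2}$, and let $\xi:=\pm q_x/\bar q$, where $x$ and the sign are independent and uniform. Then $\E|\Sigma_p|\ge M_p-\eta$.
\end{lemma}

\begin{proof}
Choose a law within $\eta/2$ of the supremum in \eqref{eq:cp}, and let $F\in L^2(0,1)$ be the quantile function of its modulus. Changing $F$ by $\delta$ in $L^2$ changes $\E|\Sigma_p|$ by at most $p\delta$. For a large prime $K$, the function $F$ is close to a positive function that is constant on $K$ equal intervals.

The ratio of consecutive primes tends to one. After multiplication by a large factor, the $K$ values can thus be rounded to primes with arbitrarily small relative error. Dividing by the $L^2$ norm returns a function close to $F$.
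\end{proof}

We fix such primes and such a law $\xi$, together with a prime $Q\ge q_0$. A \emph{line} of $\FF_q^2$ is the graph of an affine function $\FF_q\to\FF_q$. Two lines with different slopes meet in exactly one point.

Our coordinates are the triples $t=(z,w,w')$, where $z\in\FF_Q^2$, $w=(x,y)\in\FF_K^2$ and $w'\in\FF_{q_x}^2$. We call $z$, $w$ and $w'$ the top, middle and bottom points of $t$, and we give $t$ the \emph{label} $\zeta_t:=q_x/\bar q$. The number of coordinates is $N:=(QK\bar q)^2$.

A random set $T$ of coordinates is built in three steps.
\begin{enumerate}[(i)]
\item Choose a uniform top line in $\FF_Q^2$.
\item Above each of its points, choose an independent uniform middle line in $\FF_K^2$.
\item Above each point $(x,y)$ of each middle line, choose an independent uniform bottom line in $\FF_{q_x}^2$.
\end{enumerate}
The set $T$ consists of the triples of points so obtained. Thus $\PP(t\in T)=1/(QKq_x)=1/(\sqrt N\zeta_t)$. We define the random vector $b\in\RR^N$ by
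\[
b(t):=\pm\big(\sqrt N\zeta_t\big)^{1/2}\ \text{ for }t\in T,\qquad b(t):=0\ \text{ otherwise},
\]
with independent uniform signs. Then $\E\,bb^\top=I$. The part of $b$ above each of the $Q$ points of its top line has squared norm $N/Q$, so $\|b\|^2=N$. Given the top line, these $Q$ parts are independent.

In the next two lemmas, $L_1,\dots,L_p$ are arbitrary top lines, not necessarily distinct. The vectors $b_1,\dots,b_p$ are independent, and $b_i$ has the law of $b$ conditioned on having top line $L_i$. We write $T_i$ for the support of $b_i$, and $U:=b_1+\dots+b_p$.

\begin{lemma}\label{lem:pattern}
Choose $t\in T_1$ by drawing its top, middle and bottom abscissas uniformly in turn, that is, with probability $1/(\sqrt N\zeta_t)$. Given $t$ and the $b_i$, let $b'$ and $b''$ be independent copies of $b$ conditioned on having $t$ in their supports. Set
\[
A':=\sgn\big(b'(t)b_1(t)\big)\,\frac{\langle b',U\rangle}{\sqrt N},\qquad
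A'':=\sgn\big(b''(t)b_1(t)\big)\,\frac{\langle b'',U\rangle}{\sqrt N}.
\]
The law of $(\zeta_t,A',A'')$ is within total variation distance $C_p/q_0$ of the law of
\[
\Big(|\xi|,\ \ |\xi|+\sum_{i=2}^p\xi_i',\ \ |\xi|+\sum_{i=2}^p\xi_i''\Big),
\]
where all the $\xi_i'$ and $\xi_i''$ are independent copies of $\xi$, independent of $\xi$.
\end{lemma}

\begin{proof}
Write $t=(z,w,w')$. Let $T',T''$ be the supports of $b',b''$, and let $L',L''$ be their top lines. Conditioning on $t\in T'$ makes the three lines of $b'$ along $t$ uniform among the lines through $z$, $w$ and $w'$. It leaves all other choices unchanged. The same holds for $b''$.

First expose $b_1$, $t$, $b'$ and $b''$. Outside an event of probability $C_p/q_0$, the following hold:
\begin{enumerate}[(a)]
\item the point $z$ lies on no line $L_i$ different from $L_1$;
\item at each of the three levels along $t$, the lines of $b_1$, $b'$ and $b''$ have three different slopes;
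\item the slopes of $L'$ and $L''$ differ from those of all the $L_i$.
\end{enumerate}
We assume (a)--(c). By (b), $T_1\cap T'=T_1\cap T''=\{t\}$.

Now fix $i\ge2$. By (c), the line $L_i$ meets $L'$ in a single point $z'$ and $L''$ in a single point $z''$. We compare the middle line of $b_i$ with that of $b'$ above $z'$, and with that of $b''$ above $z''$.

If $L_i\ne L_1$, then $z'\ne z''$, because $L'\cap L''=\{z\}$ and $z\notin L_i$. The two middle lines of $b_i$ are then independent and uniform. A uniform line crosses a given line exactly once, at a prescribed abscissa, with probability $(K-1)/K^2$.

If $L_i=L_1$, then $z'=z''=z$. One uniform line is compared with two distinct lines $\ell',\ell''$ through $w$. Take distinct abscissas $x',x''$, both different from that of $w$. Exactly one line joins the point of $\ell'$ with abscissa $x'$ to the point of $\ell''$ with abscissa $x''$, and it differs from $\ell'$ and $\ell''$. Each such pair $(x',x'')$ therefore occurs with probability $1/K^2$.

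In both cases, up to total variation $3/K$, there are two single crossings whose abscissas are independent and uniform in $\FF_K$. Above each crossing, the bottom lines meet exactly once, except with probability at most $1/q_0$.

The vectors $b_2,\dots,b_p$ are independent. Hence, up to total variation $C_p/q_0$, we have $T_i\cap T'=\{t_i'\}$ and $T_i\cap T''=\{t_i''\}$ for all $i\ge2$, and the middle abscissas of $t,t_2',t_2'',\dots,t_p',t_p''$ are independent and uniform. Discarding a further event of probability $C_p/K$, these coordinates are distinct. Then
\[
A'=\zeta_t+\sum_{i=2}^p\pm\zeta_{t_i'},\qquad A''=\zeta_t+\sum_{i=2}^p\pm\zeta_{t_i''}.
\]
The $2p-2$ signs are independent and uniform, because each contains its own factor $\sgn b_i(t_i')$ or $\sgn b_i(t_i'')$.
\end{proof}

Let $h(u):=\E|\langle b,u\rangle|$. We measure the part of a vector $v\in\RR^N$ that actuators distributed as $b$ fail to compensate by
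\[
\Delta(v):=\max_{\|u\|\le1}\big(\langle v,u\rangle-h(u)\big).
\]
This function is nonnegative, even, convex and $1$-Lipschitz. For all $u$, and for every function $\gamma$ of $b$ with $|\gamma|\le1$, it satisfies
\begin{equation}\label{eq:Delta}
|\langle v,u\rangle|\le h(u)+\Delta(v)\|u\|
\qquad\text{and}\qquad
\Delta(v)\le\big\|v-\E[\gamma b]\big\|.
\end{equation}

\begin{lemma}\label{lem:compensate}
We have $\E\,\Delta\big(\lambda U/\sqrt N\big)^2\le C_p(\eta+1/q_0)$.
\end{lemma}

\begin{proof}
Let $b$ be independent of the $b_i$. Take $\gamma:=\sgn\langle b,U\rangle$ and $W:=\E_b[\gamma b]$, where $\E_b$ is the expectation over $b$ alone. If $t$ belongs to no $T_i$, then $\gamma$ does not depend on the sign of $b(t)$, so $W(t)=0$. If $t\in T_i$, then
\[
W(t)=\frac{b_i(t)}{\sqrt N\zeta_t}\,\Phi_i(t),
\qquad
\Phi_i(t):=\E_b\big[\sgn\big(b(t)b_i(t)\big)\,\gamma\ \big|\ t\in T\big]\in[-1,1].
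\]
Let $\nu(t)$ be the number of sets $T_i$ containing $t$. Then $W=\sum_iW_i$, where $W_i$ equals $W/\nu$ on $T_i$ and vanishes elsewhere. Since $b_i(t)^2=\sqrt N\zeta_t$ on $T_i$,
\begin{equation}\label{eq:Wi}
\Big\|W_i-\frac{\lambda b_i}{\sqrt N}\Big\|^2=\sum_{t\in T_i}\frac1{\sqrt N\zeta_t}\Big(\frac{\Phi_i(t)}{\nu(t)}-\lambda\zeta_t\Big)^2 .
\end{equation}

Consider $i=1$; the other indices are treated in the same way. The right side of \eqref{eq:Wi} is an average over the random coordinate $t$ of Lemma~\ref{lem:pattern}. For this coordinate we have three estimates.

First, $\PP(\nu(t)>1)\le p/K$, since $\PP(t\in T_j)\le1/K$ for $j\ge2$.

Second, with $f$ as in Lemma~\ref{lem:linear}, the conditional independence of $b'$ and $b''$ gives
\[
\E\big(\Phi_1(t)-f(\zeta_t)\big)^2=\E\Big[\big(\sgn A'-f(\zeta_t)\big)\big(\sgn A''-f(\zeta_t)\big)\Big].
\]
The integrand is bounded by $4$, and its expectation is zero under the comparison law of Lemma~\ref{lem:pattern}. This term is thus at most $C_p/q_0$.

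Third, $\zeta_t$ has the law of $|\xi|$ and $f$ is odd, so $\E(f(\zeta_t)-\lambda\zeta_t)^2\le2\eta$ by Lemma~\ref{lem:linear}.

Together these bound the expectation of \eqref{eq:Wi} by $C_p(\eta+1/q_0)$. The triangle inequality and \eqref{eq:Delta} finish the proof.
\end{proof}

Because $b$ is sparse, $h(u)$ can be much smaller than $\|u\|$, so a small value of $\Delta$ is not yet harmless. We will repair this by adding a small dense vector to each actuator. The next lemma bounds the cost of doing so.

\begin{lemma}\label{lem:dense}
If $g$ is uniform on $\{-1,1\}^N$ and $\varepsilon>0$, then $\E\,\Delta\big(\varepsilon g/\sqrt N\big)^2\le3\varepsilon^4$.
\end{lemma}

\begin{proof}
Let $G:=\varepsilon\langle b,g\rangle/\sqrt N$ and $\gamma:=G\,\mathbf 1_{|G|\le1}$. Since $\E\,bb^\top=I$, we have $\E_b[Gb]=\varepsilon g/\sqrt N$. By \eqref{eq:Delta} and Bessel's inequality,
\[
\Delta\big(\varepsilon g/\sqrt N\big)^2\le\big\|\E_b[(G-\gamma)b]\big\|^2\le\E_b(G-\gamma)^2\le\E_bG^4 .
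\]
For fixed $b$, the mean of $\langle b,g\rangle^4$ over $g$ is at most $3\|b\|^4=3N^2$.
\end{proof}

\begin{lemma}\label{lem:design}
If $p$ is fixed, $n\to\infty$, $m/n\to\infty$ and $\log m=o(\sqrt n)$, then $\sigma^*(n,m,p)\le(c_p+o(1))\sqrt n/m$.
\end{lemma}

\begin{proof}
Fix $0<\varepsilon<1/4$. Choose $\eta$ and $q_0$ so that the bound of Lemma~\ref{lem:compensate} is at most $\varepsilon^6$. This fixes $K$ and the $q_x$ independently of $n$. Let $Q$ be the least prime such that $N\ge n$. Then $N/n\to1$, and $Q$ is of order $\sqrt n$.

Take independent copies $b_1,\dots,b_m$ of $b$ and $g_1,\dots,g_m$ of $g$, and define
\[
a_j:=b_j+\varepsilon^2g_j,\qquad H(u):=\E|\langle a_1,u\rangle|.
\]
By Jensen's inequality and the Khintchine inequality $\E|\langle g,u\rangle|\ge\|u\|/2$,
\begin{equation}\label{eq:H}
h(u)\le H(u)\qquad\text{and}\qquad\varepsilon^2\|u\|\le2H(u).
\end{equation}

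We claim that, with probability tending to one, the following hold for all sets $S$ of size $p$, all signs, all $j$ and all $u$:
\begin{equation}\label{eq:events}
\Delta\Big(\frac{\lambda}{\sqrt N}\sum_{i\in S}\pm b_i\Big)\le3\varepsilon^3,\qquad
\Delta\Big(\frac{\varepsilon g_j}{\sqrt N}\Big)\le4\varepsilon^2,\qquad
\frac1m\sum_{i=1}^m|\langle a_i,u\rangle|\ge H(u)-\varepsilon^3\|u\|.
\end{equation}

For the first inequality, fix $S$ and the signs, and condition on the top lines. Changing the sign of $b_i$ preserves its conditional law. The left side is then a convex function of $pQ$ independent unit vectors, namely the parts of the $b_i$ multiplied by $\sqrt{Q/N}$. Its Lipschitz constant is at most $\sqrt{p/Q}$. By Lemma~\ref{lem:compensate}, its median is at most $\sqrt2\,\varepsilon^3$. By \eqref{eq:talagrand}, the inequality fails with probability at most $2\exp(-\varepsilon^6Q/(16p))$. There are at most $(2m)^p$ choices of $S$ and of signs, and $\log m=o(Q)$, so a union bound applies.

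In the same way, Lemma~\ref{lem:dense} and \eqref{eq:talagrand} show that the second inequality fails for some $j$ with probability at most $2m\exp(-\varepsilon^2N/16)$. The third follows from \eqref{eq:sampling} and Markov's inequality, since $\E\|a_1\|^2\le2N=o(m)$.

Fix an outcome satisfying \eqref{eq:events}. By \eqref{eq:Delta} and \eqref{eq:H}, for all $u$, $S$ and $j$,
\begin{align*}
\sum_{i\in S}|\langle b_i,u\rangle|&\le c_p\sqrt N\,\big(h(u)+3\varepsilon^3\|u\|\big)\le c_p(1+6\varepsilon)\sqrt N\,H(u),\\
\varepsilon^2|\langle g_j,u\rangle|&\le\varepsilon\sqrt N\,\big(h(u)+4\varepsilon^2\|u\|\big)\le9\varepsilon\sqrt N\,H(u),\\
\sum_{i=1}^m|\langle a_i,u\rangle|&\ge(1-2\varepsilon)\,m\,H(u).
\end{align*}
Let $B$ consist of the first $n$ coordinates of $a_1,\dots,a_m$. This only restricts $u$ to a subspace of dimension $n$. The last inequality shows that $B$ has rank $n$, and the three together give
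\[
\sigma_p(B)\le\frac{c_p(1+6\varepsilon)+9p\varepsilon}{1-2\varepsilon}\cdot\frac{\sqrt N}{m}.
\]
Since $N/n\to1$ and $\varepsilon$ is arbitrary, the lemma follows.
\end{proof}

The last lemma is a standard estimate, and it allows $p$ to grow.

\begin{lemma}\label{lem:gauss}
Suppose that $m/n\to\infty$ and $p\log m=o(n)$. If $B$ has independent standard Gaussian entries, then $\sigma_p(B)\le(1+o(1))\sqrt{\pi p/2}\,\sqrt n/m$ with probability tending to one.
\end{lemma}

\begin{proof}
Each signed sum of $p$ columns is $\sqrt p$ times a standard Gaussian vector. Its norm exceeds $(1+\varepsilon)\sqrt{pn}$ with probability at most $e^{-\varepsilon^2n/2}$. There are at most $(2m)^p=e^{o(n)}$ such sums, so all have norm at most $(1+o(1))\sqrt{pn}$. By \eqref{eq:sampling}, $\sum_i|\langle b_i,u\rangle|=(1+o(1))\,m\sqrt{2/\pi}$ uniformly over $u\in\mathbb S$.
\end{proof}

\section{Values of the Constant}\label{sec:constant}

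To evaluate $M_p$ for odd $p$, we compare characteristic functions on $[0,\pi]$. We then use a majorant of $|x|$ that contains only these frequencies. This majorant is of the Beurling--Selberg type \cite{Vaa}, and we verify the properties that we need.

\begin{lemma}\label{lem:cos}
If $\E\xi^2=1$, then $\E\cos(t\xi)\ge\cos t$ for $0\le t\le\pi$.
\end{lemma}

\begin{proof}
Let $\chi(s):=\cos\sqrt s$ for $0\le s\le\pi^2$, and $\chi(s):=-1$ for $s\ge\pi^2$. Its derivative is nondecreasing, so $\chi$ is convex. Hence $\E\cos(t\xi)\ge\E\chi(t^2\xi^2)\ge\chi(t^2)=\cos t$.
\end{proof}

\begin{lemma}\label{lem:majorant}
Let $\omega(t):=-\frac{d}{dt}\frac{\pi-t}{\sin t}$ for $0<t<\pi$, and let
\[
\psi(x):=\frac2{\pi^2}\Big(2+\int_0^\pi(1-\cos tx)\,\omega(t)\,dt\Big).
\]
Then $\omega\ge0$, and $\psi(x)\ge|x|$ for all real $x$, with equality at the odd integers.
\end{lemma}

\begin{proof}
The function $s/\sin s$ increases on $(0,\pi)$, so $\omega\ge0$. Since $\psi$ is even and $\psi(0)>0$, we may assume $x>0$. Integration by parts gives
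\[
\psi(x)=\frac2{\pi^2}\big(1+\cos\pi x+xJ(x)\big),\qquad J(x):=\int_0^\pi\frac{\pi-t}{\sin t}\,\sin(tx)\,dt .
\]
The function $(\pi-t)/\sin t-\pi/t$ is bounded on $(0,\pi)$. By the Riemann--Lebesgue lemma and the Dirichlet integral, $J(x)\to\pi^2/2$ as $x\to\infty$. Moreover,
\[
J(x+2)-J(x)=2\int_0^\pi(\pi-t)\cos\big((x+1)t\big)\,dt=\frac{2(1+\cos\pi x)}{(x+1)^2}.
\]
Summing these differences, we obtain
\[
\psi(x)-x=\frac2{\pi^2}\,(1+\cos\pi x)\Big(1-2x\sum_{j\ge0}\frac1{(x+2j+1)^2}\Big).
\]
By convexity, the series is at most $\frac12\int_x^\infty s^{-2}\,ds=1/(2x)$. Both factors are therefore nonnegative, and the first vanishes at the odd integers.
\end{proof}

\begin{theorem}\label{thm:constants}
The constants $c_p$ have the following properties.
\begin{enumerate}[(i)]
\item If $p=2k+1$, then $c_p=4^k\big/\binom{2k}{k}$.
\item $c_2=\sqrt3$.
\item If $p$ is even, then $1/c_p\le\frac2\pi\int_0^{\pi/2}\cos^{p-1}(t)\,\frac{\sin t}{t}\,dt$.
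\item $c_p<\sqrt{\pi p/2}$ for every $p$, and $c_p\sim\sqrt{\pi p/2}$ as $p\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\xi$ be symmetric with variance one, and let $\varphi(t):=\E\cos(t\xi)$. Then $\E\cos(t\Sigma_p)=\varphi(t)^p$. Let $\Sigma_p^\pm$ denote a sum of $p$ independent uniform signs.

(i) As $p$ is odd, Lemma~\ref{lem:cos} gives $\varphi(t)^p\ge\cos^pt$ on $[0,\pi]$. Also, $\Sigma_p^\pm$ is always an odd integer. By Lemma~\ref{lem:majorant},
\[
\E|\Sigma_p|\le\E\psi(\Sigma_p)\le\E\psi(\Sigma_p^\pm)=\E|\Sigma_p^\pm|=p\binom{2k}{k}4^{-k}.
\]
Uniform signs attain this bound.

(ii) This is the classical bound on the Gini mean difference. If $F$ is the quantile function of $|\xi|$, then
\[
\E|\xi_1+\xi_2|=\E\max\{|\xi_1|,|\xi_2|\}=\int_0^12sF(s)\,ds\le\frac2{\sqrt3}
\]
by the Cauchy--Schwarz inequality. Equality holds when $\xi$ is uniform on $[-\sqrt3,\sqrt3]$.

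(iii) We have $\E|\Sigma_p|=\frac2\pi\int_0^\infty(1-\varphi(t)^p)\,t^{-2}\,dt$. Use $\varphi(t)^p\ge\cos^pt$ for $t\le\pi/2$, use $\varphi(t)^p\ge0$ for larger $t$, and integrate by parts.

(iv) The Gaussian law gives $\E|\Sigma_p|=\sqrt{2p/\pi}$. If it attained $M_p$, then Lemma~\ref{lem:linear} with $\eta=0$ would give $f(\xi)=\lambda\xi$ almost surely. This is impossible because $|f|\le1$. Hence $M_p>\sqrt{2p/\pi}$. Finally, $M_p$ is nondecreasing in $p$ by Jensen's inequality, so the asymptotic formula follows from (i) and Stirling's formula.
\end{proof}

\section{Illustration}\label{sec:example}

We compare the optimum with two familiar families of designs, for fixed $p$ and in the range \eqref{eq:range}.

For a Gaussian matrix, take $u=b_1+\dots+b_p$. Then $\sum_{i\le p}|\langle b_i,u\rangle|\ge\|u\|^2$ and $\|u\|\sim\sqrt{pn}$, while $\sum_{i>p}|\langle b_i,u\rangle|\sim m\sqrt{2/\pi}\,\|u\|$, in probability. The constant $\sqrt{\pi p/2}$ of Lemma~\ref{lem:gauss} is thus exact. By Theorem~\ref{thm:constants}(iv), it exceeds $c_p$.

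For an equiangular tight frame, the projection $P$ satisfies $P_{jj}=n/m$ and $|P_{ij}|\le\sqrt n/m$ for $i\ne j$. The sum in \eqref{eq:average} is then at most $\sqrt n\,\E|\Sigma_p^\pm|+pn/m$. Hence the constant of such a frame is at least $p/\E|\Sigma_p^\pm|$. For even $p$ this equals $2^p/\binom{p}{p/2}=c_{p+1}$, which exceeds $\sqrt{\pi p/2}$ by Wallis's inequality. These frames are optimal against one failure, yet against any even number of failures they are worse than Gaussian designs.

Table~\ref{tab} lists the first constants. The lower bound on $c_4$ is Theorem~\ref{thm:constants}(iii). The upper bound comes from the uniform law, for which $\E|\Sigma_4|=14\sqrt3/15$.

\begin{table}[htbp]
\centering
\begin{tabular}{l|ccccc}
$p$ & $1$ & $2$ & $3$ & $4$ & $5$\\ \hline
Optimum $c_p$ & $1$ & $\sqrt3\approx1.732$ & $2$ & in $[2.453,\,2.475]$ & $8/3$\\
Gaussian designs & $1.253$ & $1.772$ & $2.171$ & $2.507$ & $2.802$\\
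Equiangular tight frames, at least & $1$ & $2$ & $2$ & $8/3$ & $8/3$
\end{tabular}
\caption{The coefficient of $2\sqrt n/m$ in $\mathcal R_p-1$.}
\label{tab}
\end{table}

Theorem~\ref{thm:main} needs restrictions on $m$ from both sides. If $m/n$ tends to a finite limit, then \eqref{eq:melkman} shows that it fails for $p=1$. If $m$ is too large, it fails for every fixed $p\ge2$, by the next proposition and the inequality $c_p<\sqrt{\pi p/2}<p$.

\begin{proposition}
For fixed $n$ and $p$, we have $\liminf_{m\to\infty}m\,\sigma^*(n,m,p)\ge p\sqrt n$.
\end{proposition}

\begin{proof}
Let $A:=p\sqrt n$, and consider $B$ with $\sigma:=\sigma_p(B)\le A/m$. Let $v_i:=Pe_i$, so that $P_{ij}=\langle v_i,v_j\rangle$. From $\|v_i\|^2=P_{ii}\le\sigma\|v_i\|_1\le\sigma\sqrt m\,\|v_i\|$, the points $\sqrt m\,v_i$ lie in a ball of radius $A$ and dimension $n$.

Divide this ball into $k$ cells of diameter at most $\delta$, where $k$ does not depend on $m$. For all but $pk$ indices $i$, the cell of $\sqrt m\,v_i$ contains the points of at least $p$ indices. For such $i$, we have $\sigma\|v_i\|_1\ge p(P_{ii}-A\delta/m)$. Summing and using $\sum_i\|v_i\|_1\le m\sqrt n$ gives
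\[
\sigma m\sqrt n\ge p\big(n-pkA^2/m-A\delta\big).
\]
Let $m\to\infty$, and then let $\delta\to0$.
\end{proof}

\section{Conclusion}

We bounded from below the Maximax Minimax Quotient of every actuator design, and we showed that in the range \eqref{eq:range} the bound gives the exact leading term of $\mathcal R^*-1$. The constant is explicit for $p=2$ and for odd $p$. Our construction is randomized, and we gave no rate for the error term. Three questions remain: the value of $c_p$ for even $p\ge4$, the optimal constant when $m/n$ stays bounded, and whether the condition $\log m=o(\sqrt n)$ can be weakened.

\begin{thebibliography}{99}
\bibitem{BO} J.-B. Bouvier and M. Ornik. The maximax minimax quotient theorem. \emph{J. Optim. Theory Appl.}, 192, 2022. First posted on arXiv in April 2021.
\bibitem{BXO} J.-B. Bouvier, K. Xu and M. Ornik. Quantitative resilience of generalized integrators. \emph{IEEE Trans. Automat. Control}, 2023. arXiv:2111.04163.
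\bibitem{BC} B. Bukh and C. Cox. Nearly orthogonal vectors and small antipodal spherical codes. \emph{Israel J. Math.}, 238, 2020.
\bibitem{FMT} M. Fickus, D. G. Mixon and J. C. Tremain. Steiner equiangular tight frames. \emph{Linear Algebra Appl.}, 436, 2012.
\bibitem{GS} J.-M. Goethals and J. J. Seidel. Strongly regular graphs derived from combinatorial designs. \emph{Canad. J. Math.}, 22, 1970.
\bibitem{LT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{LN} N. Linial and I. Novik. How neighborly can a centrally symmetric polytope be? \emph{Discrete Comput. Geom.}, 36, 2006. arXiv:math/0507280.
\bibitem{Mel} A. A. Melkman. The distance of a subspace of $\RR^m$ from its axes and $n$-widths of octahedra. \emph{J. Approx. Theory}, 42, 1984.
\bibitem{Sch} R. Schneider. Neighbourliness of centrally symmetric polytopes in high dimensions. \emph{Mathematika}, 22:176--181, 1975.
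\bibitem{Tal} M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publ. Math. IH\'ES}, 81, 1995.
\bibitem{Vaa} J. D. Vaaler. Some extremal functions in Fourier analysis. \emph{Bull. Amer. Math. Soc.}, 12, 1985.
\end{thebibliography}

\end{document}
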